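# NONPARAMETRIC ESTIMATION IN RENEWAL PROCESSES BEYOND THE WINDOW LENGTH

Claude

*Autonomous unpublished manuscript*

Independent renewal processes with a common lifetime distribution $F$ start at time zero, and each is observed in a single window. We show that if every point of $(0,T]$ lies in at least $m$ windows, then $F(t)$, $t\le T$, can be estimated with mean squared error at most $C/m$. The constant is absolute: it is the same for all $F$ and $T$, however short the windows are. We then find, up to constant factors, the number of windows of length $b\ge1$ needed to estimate $F$ uniformly on the half-line, when $F$ has median at least 1 and a bounded $p$th moment, $p\ge1$. This is done for windows placed in advance and for windows placed sequentially. It answers, in the minimax sense, a design question of Vardi (1982).

*Key words and phrases.* Renewal equation, window censoring, distribution-free inequality, minimax design, sequential design.

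## 1. Introduction

We consider $K$ independent identically distributed (iid) ordinary renewal processes, each of which may be watched during one window of length $b$. Vardi (1982, Section 4.2) asked where the windows should be put in order to estimate the lifetime distribution $F$ and its mean. He observed that windows at the origin do not determine the mean, whereas windows in the stationary regime do. Neither choice reveals the shape of $F$ beyond $b$, and no window ever contains a complete lifetime longer than $b$. We show that staggered windows nevertheless recover all of $F$, and we find what this costs.

The stationary model was studied further by Soon and Woodroofe (1996); see Gill and Keiding (2010) for a survey. For ordinary processes, Zuo, Meeker and Wu (2008) estimate the mean number of failures from window data. The idea of recovering $F$ from an estimated renewal function goes back at least to Trindade and Haugh (1980) and Baxter (1994). The closest work to ours is that of Li, Ye and Tang (2021), who deconvolve the renewal equation for superposed processes and prove consistency and asymptotic normality. We know of no earlier error bound that is uniform in $F$, in the time horizon and in the window length, and of no earlier solution of the design problem.

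In Section 2 we describe an estimator and state two theorems. Theorem 1 says that the estimator obeys, at each point, a Hoeffding-type inequality like that of an empirical distribution function, with the smallest coverage of the design in the role of the sample size. Nothing is assumed about $F$, and for windows of equal length the bound has the right order for every design. Theorem 2 gives the number of windows needed on the whole half-line under a moment bound. For example, if $b$ is fixed, the median is at least 1 and the mean is bounded, then uniform accuracy $\varepsilon$ takes on the order of $\varepsilon^{-3}$ windows placed in advance, and $\varepsilon^{-5/2}\log(1/\varepsilon)$ windows placed sequentially. The theorems are proved in Sections 3 and 4. In Section 5 we treat the mean and some practical points, and in Section 6 we give applications.

## 2. The problem and the estimator

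### 2.1 The data

Let $F$ be any distribution on $(0,\infty)$, with mean $\mu\le\infty$, and put $S(t)=1-F(t)$. We identify a signed measure on $[0,\infty)$ with its distribution function, which vanishes on the negative axis. In convolution formulas a constant stands for that multiple of the unit mass at 0. The renewal measure is $U=\sum_{n\ge0}F^{*n}$, so that $(1-F)*U=1$; that is,

$$\int_{[0,t]}S(t-s)\,U(ds)=1,\qquad t\ge0. \tag{2.1}$$

Let $N_i$ be the counting measure of the failure times of the $i$th process. We observe $N_i$ only on the window $W_i=(a_i,a_i+b]$, where $a_i\ge0$. For a horizon $T>0$, the *coverage* and the *smallest coverage* are

$$m(s)=\#\{i: s\in W_i\},\qquad m=\min_{0<s\le T}m(s).$$

We write $\mathrm{Av}_I\,g$ for the Lebesgue average of $g$ over an interval $I$, or for its value if $I$ is a point. For a distribution $G$ on $(0,\infty)$ we put

$$\kappa_G(x)=\int\min(1,y/x)\,G(dy),\qquad \kappa_G(0)=1 .$$

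### 2.2 The estimator

Suppose $m\ge1$. We fit (2.1) separately near each time point and then combine the fits.

**Step A.** On $[0,T]$ set

$$\hat U(t)=1+\sum_{i=1}^K\int_{W_i\cap(0,t]}\frac{N_i(ds)}{m(s)},\qquad \mathcal T=\{t\in[0,T]:\hat U(t)\le m\}.$$

**Step B.** Let $\mathcal G$ be the set of distributions $G$ on $(0,\infty)$ such that $\hat U(x)\kappa_G(x)\le4$ for all $x\in\mathcal T$. It contains every point mass close enough to 0. Define the residual $R_G=(1-G)*\hat U-1$.

**Step C.** For each $r\in\mathcal T$ that is rational or equal to $T$, choose $G_r\in\mathcal G$ to minimize, to within $1/m$,

$$\rho_r(G)=\sup_{0\le x\le r}\frac{|R_G(r-x)|}{\hat U(x)^{1/2}} .$$

**Step D.** Set $\hat F(t)=\inf_{r\ge t}\mathrm{Av}_{[t,r]}\,G_r$, and $\hat F(t)=1$ if there is no such $r$.

The function $\hat F$ is nondecreasing, with values in $[0,1]$. Here and below there are countably many minimizations with Borel criteria, so the near-minimizers can be chosen universally measurable.

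**THEOREM 1.** *There are absolute constants $C,c>0$ with the following properties, for any nonrandom windows and any $T>0$.*

(i) *If $m\ge1$, then for every $F$, every $t\in[0,T]$ and every $\lambda>0$,*

$$P\{|\hat F(t)-F(t)|>\lambda\}\le Ce^{-cm\lambda^2}. \tag{2.2}$$

*In particular $E\{\hat F(t)-F(t)\}^2\le C/m$. Furthermore,*

$$E\sup_{t\le T}|\hat F(t)-F(t)|\le C\{m^{-1}\log(2m)\}^{1/2}. \tag{2.3}$$

*This part remains true if the $W_i$ are arbitrary Borel sets.*

(ii) *If the windows are intervals of a common length $b$, then every estimator $F^*$ satisfies*

$$\sup_F\,\sup_{t\le T}E\{F^*(t)-F(t)\}^2\ge \frac{c}{1+m}.$$

**REMARK.** Every design has $m\le\min(K,Kb/T)$, and laying the windows end to end over $(0,T]$, repeatedly, gives $m\ge\lfloor K/\lceil T/b\rceil\rfloor$. This tiling is therefore optimal up to an absolute factor for the risk in (ii), and its minimax risk has order $\min\{1,\,K^{-1}+T/(Kb)\}$.

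### 2.3 The design problem on the half-line

Finitely many windows cannot determine $F$ on $(0,\infty)$ without some control of its tail. Fix $p\ge1$ and $A>1$, and let

$$\mathcal F=\Big\{F:\ F[1,\infty)\ge\tfrac12,\ \int x^p\,F(dx)\le A\Big\}.$$

The first condition fixes the time scale. It holds automatically for integer-valued lifetimes, which is Vardi's setting.

A design is *fixed* if the $a_i$ are chosen in advance, possibly at random. It is *sequential* if $a_i$ may depend on what was seen in the first $i-1$ windows. Let $K_{\rm fix}$ and $K_{\rm seq}$ be the smallest $K\ge1$ for which some design of the given kind, with at most $K$ windows, and some estimator $F^*$ achieve

$$P\Big\{\sup_{t\ge0}|F^*(t)-F(t)|>\varepsilon\Big\}\le\tfrac1{10}\quad\text{for all }F\in\mathcal F .$$

**THEOREM 2.** *Let $b\ge1$ and $0<\varepsilon\le\varepsilon_0$, and put $\nu=\varepsilon^{-1/p}/b$. Then*

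$$K_{\rm fix}\asymp 1+\frac1{\varepsilon^2}\Big\{\frac1b+\frac{\nu}{b^{p}}\Big\}, \tag{2.4}$$

$$K_{\rm seq}\asymp 1+\frac1{\varepsilon^2}\Big\{\frac1b+\frac{\nu^{p/(p+1)}\log(2+\nu)}{b^{p}}\Big\}. \tag{2.5}$$

*Here $\varepsilon_0$ and the constants implied by $\asymp$ depend only on $p$ and $A$. The same orders hold if $\mathcal F$ is restricted to integer-valued lifetimes.*

**REMARK.** The term $1/(b\varepsilon^2)$ is the cost of collecting about $\varepsilon^{-2}$ lifetimes. The last terms are the cost of reaching beyond the window. By (2.4), this extra cost does not affect the order once $b\ge\varepsilon^{-1/p^2}$, although $F$ may have mass of order $\varepsilon$ as far out as $\varepsilon^{-1/p}$.

## 3. Proof of Theorem 1

In this section constants are absolute, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable. We begin with four facts.

**FACT 1.** An interval of length $x$ has $U$-measure at most $U(x)$, as is seen by restarting the process at its first entrance. Hence $U$ is subadditive and its jumps are at most 1. Also $S(t)U(t)\le1$, by (2.1).

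**FACT 2** (Erickson, 1973). $U(x)\kappa_F(x)\le2$. This is Wald's identity for the lifetimes truncated at $x$, summed up to the first failure after $x$.

**FACT 3.** If $U(x)\kappa_G(x)\le8$ for all $x\le r$, then $G\{x:U(x\wedge r)>z\}\le8/z$ for $z>0$. Indeed, the set is a half-line, and each $x$ in it satisfies $G[x,\infty)\le\kappa_G(x\wedge r)\le8/z$.

**FACT 4** (Kaluza, 1928). Suppose $u_0=1$, $0<u_k\le1$, $u_k^2\le u_{k-1}u_{k+1}$ for $k\ge1$, and $\sum u_k=\infty$. Then there is a lifetime distribution on the positive integers with $U\{k\}=u_k$ for all $k$.

The estimator rests on the following identity, obtained by substituting the definitions of $R_F$ and $R_G$:

$$G-F=(1-G)*R_F-(1-F)*R_G. \tag{3.1}$$

Both $1-F$ and $1-G$ have total variation 2, so small residuals force $G$ to be close to $F$. It remains to control the residuals in the weighted form of Step C. Put $\zeta=\hat U-U$, a centered random measure on $(0,T]$.

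**LEMMA 3.1.** *Let $\psi\ge0$ vanish outside $(0,T]$ and satisfy $\int\psi(s+y)U(dy)\le B$ for all $s\ge0$. Put $v=\int\psi\,dU$. Let $\Phi$ be a totally ordered family of functions $0\le\varphi\le\psi$, and let $Z=\sup_\Phi|\int\varphi\,d\zeta|$. Then for even $k$ with $2\le k\le4m$,*

$$EZ^k\le\frac vB\,\big(CB\sqrt{k/m}\big)^k .$$

The proof is in the Appendix. In our applications the supremum reduces to a countable one. By Markov's inequality with $k$ proportional to $m\lambda^2$, a bound $\|Z\|_k\le C\sqrt{k/m}$ for all even $k\in[4,4m]$ implies

$$P(Z>\lambda)\le Ce^{-cm\lambda^2},\qquad 0<\lambda\le1. \tag{3.2}$$

**LEMMA 3.2.** *For $t\in[0,T]$ let $Z_t=\sup_{0\le s\le T}|R_F(s)|/U(|s-t|)^{1/2}$. Then $\|Z_t\|_k\le C\sqrt{k/m}$ for even $k\in[4,4m]$.*

**PROOF.** By (2.1), $R_F(s)=\int_{(0,s]}S(s-y)\zeta(dy)$. We first show that for $[a,a']\subset[0,T]$ and $L=U(a'-a)$,

$$\Big\|\sup_{a\le s\le a'}|R_F(s)|\Big\|_k\le CL^{1/4}(1+\log L)\sqrt{k/m}. \tag{3.3}$$

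Split the integral at $y=a$. The functions $S(s-y)I[0<y\le a]$, $s\ge a$, are totally ordered, and by (2.1) Lemma 3.1 applies to them with $B=1$. The remaining part of $R_F(s)$ equals

$$\int\zeta\big((s-x,s]\cap(a,a']\big)\,F(dx).$$

Fix $x$, put $x'=x\wedge(a'-a)$, and cut $(a,a']$ into consecutive intervals of length $x'$, the last possibly shorter. Apply Lemma 3.1 to the initial segments of each piece, with $B=U(x')\ge1$. The corresponding values of $v$ sum to at most $L$. The set $(s-x,s]\cap(a,a']$ meets at most two pieces. Summing $k$th moments over the pieces, we find that the supremum over $s$ of the absolute value of the integrand has norm at most $CL^{1/k}U(x')\sqrt{k/m}$. Facts 2 and 3 give

$$\int U(x')\,F(dx)\le\int_0^L\min(1,8/z)\,dz\le C(1+\log L),$$

and (3.3) follows from Minkowski's inequality.

Now let $x_j=\inf\{x\ge0:U(x)\ge2^j\}$, so that $2^j\le U(x_j)\le2^j+1$. By (3.3), applied to $[t-x_{j+1},t+x_{j+1}]\cap[0,T]$, the points with $x_j\le|s-t|<x_{j+1}$ contribute at most $C2^{-j/2}2^{j/4}(1+j)\sqrt{k/m}$ to $\|Z_t\|_k$. Sum over $j\ge0$. ∎

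**LEMMA 3.3.** *Let $0\le t\le r$ and $w=r-t$. Suppose that $R$ vanishes on the negative axis, and that $U(x)\kappa_G(x)\le8$ and $|R(r-x)|\le\rho\,U(x)^{1/2}$ for $0\le x\le r$. Then*

$$|\mathrm{Av}_{[t,r]}\,(1-G)*R|\le C\rho\,U(w)^{-1/2}.$$

**PROOF.** We have $\{(1-G)*R\}(s)=\int\{R(s)-R(s-x)\}G(dx)$. When the integrand is averaged over $s\in[t,r]$, the overlap of $[t,r]$ and $[t-x,r-x]$ cancels. The average is therefore at most

$$2\rho\min(1,x/w)\,U\{(w+x)\wedge r\}^{1/2}$$

in absolute value. By subadditivity, the range $x\le w$ contributes at most $C\rho\,U(w)^{1/2}\kappa_G(w)\le C\rho\,U(w)^{-1/2}$. By Fact 3 and $G(w,\infty)\le8/U(w)$, the range $x>w$ contributes at most

$$C\rho\int_{x>w}U(x\wedge r)^{1/2}G(dx)\le C\rho\int_0^\infty\frac{dz}{\max\{z^2,U(w)\}}\le C\rho\,U(w)^{-1/2}.\qquad∎$$

**PROOF OF THEOREM 1.** (i) Let $\tau=\min[T,\inf\{t:U(t)\ge3m\}]$, so that $U(\tau)\le4m$. Let $\Omega$ be the event that $U/2\le\hat U\le2U$ on $[0,\tau]$. For each $j\ge0$ with $2^j\le4m$, apply Lemma 3.1 to the initial segments of $\{t\in(0,\tau]:U(t)<2^{j+1}\}$, with $B=2^{j+1}$. By (3.2), $|\zeta(t)|\le2^{j-1}$ throughout that set, except with probability $Ce^{-cm}$. There are $O(\log 2m)$ values of $j$, so $P(\Omega^c)\le Ce^{-cm}$.

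Assume $\Omega$. Then $\mathcal T\subset[0,\tau]$. If $t\notin\mathcal T$, then $U(t)\ge m/2$ and $\hat F(t)=1$, so the error is at most $2/m$ by Fact 1.

Let $t\in\mathcal T$, let $r\ge t$ be as in Step C, and put $w=r-t$. Fact 2 shows that $F\in\mathcal G$, and every $G\in\mathcal G$ has $U\kappa_G\le8$ on $\mathcal T$. Since $U(|w-x|)\le U(w)U(x)$,

$$\rho_r(F)\le CZ_t\,U(w)^{1/2},\qquad \rho_r(G_r)\le\rho_r(F)+1/m .$$

Applying Lemma 3.3 to both terms of (3.1), we get, for all such $r$,

$$|\mathrm{Av}_{[t,r]}(G_r-F)|\le C(Z_t+1/m).$$

Now $\inf_r\mathrm{Av}_{[t,r]}F=F(t)$, because either $t=T$ or $\mathcal T$ contains a right neighborhood of $t$. Thus $|\hat F(t)-F(t)|\le C(Z_t+1/m)$ on $\Omega$. Inequality (2.2) is trivial when $\lambda>1$ or when $m\lambda^2$ is bounded by a constant. Otherwise it follows from Lemma 3.2 and (3.2).

By Fatou's lemma, (2.2) also holds for left limits. Since $\hat F$ is monotone, its uniform error is at most $1/m$ plus its largest error, including left limits, at $0$, at $T$ and at the $j/m$-quantiles of $F$ in $[0,T]$. A union bound gives (2.3).

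(ii) Let $m(s)=m$ and $\delta=(1+m)^{-1/2}/5$. We compare two laws, indexed by $\theta=\frac12$ and $\theta=\frac12+\delta$.

If $s\ge b$, use Fact 4 on the lattice of span $s$, with $u_1=\theta$ and $u_k=\frac12$ for $k\ge2$. Then $F(s)=\theta$. Each window contains at most one lattice point, so the data depend on $\theta$ only through $m$ Bernoulli variables.

If $s<b$, at most $m$ windows start at 0. Put mass $\theta$ at a small $x>0$ and the rest beyond $T$ and all the windows, so that $F(T)=\theta$. As $x\to0$, the windows with $a_i>0$ are empty with probability tending to 1. The other windows are functions of at most $m$ geometric variables with parameter $\theta$.

In both cases the relevant variables have total Kullback–Leibler divergence at most $Cm\delta^2\le C$. Le Cam's two-point bound gives a risk of at least $c\delta^2$. ∎

## 4. Proof of Theorem 2

Constants now depend on $p$ and $A$. For the upper bounds it suffices to attain error $C\varepsilon$. Put $h=b/2$ and $T=(A/\varepsilon)^{1/p}$, so that

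$$S(t)\le\varepsilon(T/t)^p. \tag{4.1}$$

We redefine $\nu$ as $T/h$, which changes it by a constant factor. If a procedure below cannot be carried out, or would exceed the stated number of windows, it stops and reports anything.

### 4.1 Short and long lifetimes

In a window $(0,b]$, each lifetime that begins in $[0,h]$ is either seen exactly or known to exceed $h$. The number of these lifetimes is a stopping time, so reading them window after window gives an iid sequence. Those from one window have sum greater than $h$. By Markov's inequality, $1+Cn/h$ windows supply $n$ of them with probability at least $0.995$.

Take $n=\lceil C\varepsilon^{-2}\rceil$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $1+C/(b\varepsilon^2)$ windows give an empirical distribution function $\tilde F$ with $\sup_{t\le h}|\tilde F-F|\le\varepsilon$, with probability at least $0.99$. We condition on a first sample for which this holds. Then $F$ belongs to

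$$\mathcal F'=\{G\in\mathcal F:\ \sup\nolimits_{t\le h}|G-\tilde F|\le\varepsilon\}.$$

If $\nu\le1$ we estimate $F$ by 1 beyond $h$ and are done. So let $\nu>1$.

Write $F=F_0+F_1$ for the parts of $F$ on $(0,h]$ and $(h,\infty)$, and put $q_F=S(h)$. Call a failure *marked* if it ends a lifetime longer than $h$. The marked failures have mean measure $M_F=F_1*U$. Fact 2 gives $U(1)\le4$, so for an interval $J$ of length $|J|$,

$$M_F(J)\le4q_F(1+|J|),\qquad M_F(J)\le1\ \text{ if }|J|\le h. \tag{4.2}$$

Call $(jh,(j+1)h]$ the $j$th *block*. Block 0 contains no marked failure. For $j\ge1$, block $j$ contains at most one, and the window $((j-1)h,(j+1)h]$ reveals it. Averaging over several such windows gives an unbiased estimate $\hat M$ of $M_F$ on the block.

From now on $\zeta=\hat M-M_F$ on the sampled blocks, and $\zeta=0$ elsewhere. For a signed measure $D$, let $|D|_J$ be the supremum of $|D(J')|$ over intervals $J'\subset J$.

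**LEMMA 4.1.** *If every sampled block that meets $J$ has at least $m$ windows, then for $k\ge2$,*

$$\big\||\zeta|_J\big\|_k\le C_k\big[\{M_F(J)/m\}^{1/2}+1/m\big].$$

**PROOF.** Each window contributes at most one point to $J$, with weight at most $1/m$. Symmetrize and order the points. The inequalities of Lévy and Khintchine bound the norm by $C_k\|\hat M(J)/m\|_{k/2}^{1/2}$. Rosenthal's inequality for nonnegative summands gives $\|\hat M(J)\|_{k/2}\le C_k\{M_F(J)+1/m\}$. ∎

The next lemma recovers $F$ from $M_F$.

**LEMMA 4.2.** *Let $F,G\in\mathcal F$, and put $D=M_G-M_F$, $q=\max(q_F,q_G)$ and $\delta=\sup_{t\le h}|G-F|$. There are signed measures $\Pi_0$ on $(0,h]$ and $\Pi_1$ on $[0,\infty)^2$ such that, for all $t\ge0$,*

$$\Big|G(t)-F(t)-\int D(t-y,t]\,\Pi_0(dy)-\int D(t-x-y,t-x]\,\Pi_1(dx,dy)\Big|\le C\delta,$$

*and*

$$\int(1+y)\,d|\Pi_0|\le C,\qquad\int(1+qy)(1+qx+qy)\,d|\Pi_1|\le Cq. \tag{4.3}$$

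*In particular $\int(1+x+y)\,d|\Pi_1|\le C$.*

**PROOF.** The case $q=0$ is trivial, and by symmetry we may assume $q=q_F>0$. Define the probability laws

$$H=q\sum_{n\ge0}F_0^{*n},\qquad L=q^{-1}F_1*H .$$

They are the laws of the times at which the first long lifetime begins and ends. The mean of $L$ is $\mu/q$. Since $qh\le\mu$, the second moment of $H$ is at most $h\mu/q+2\mu^2/q^2\le3\mu^2/q^2$.

From $(1-F)*M_F=F_1$ and the same equation for $G$,

$$(1-F)*(1-G)*D=G_1*(1-F_0)-F_1*(1-G_0).$$

Convolve with $H/q$, which is the inverse of $1-F_0$, and use $L*(1-F_0)=F_1$. This gives

$$G-F=(1-L)*(1-G)*D+(1-L)*(G_0-F_0).$$

The last term is bounded by $2\delta$. With $\Delta=q-q_G-(G_0-F_0)$ we have

$$(1-L)*(1-G)=(1-q_G-G_0)-L*\Delta-F_1*(1-H)+(1-L)*(q_G-G_1).$$

We convolve each of these four terms with $D$.

The first gives $\int D(t-y,t]\,G_0(dy)$, so we take $\Pi_0=G_0$.

The function $\Delta$ is bounded by $2\delta$ and vanishes outside $[0,h)$. By (4.2), the second term contributes at most $4\delta$.

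The third gives $-\iint D(t-x-y,t-x]\,F_1(dx)H(dy)$. This measure satisfies (4.3), because $\int(1+qx)F_1(dx)\le Cq$ and $\int(1+qy)^2H(dy)\le C$.

The fourth gives

$$\iint\{D(t-y,t]-D(t-x-y,t-x]\}\,G_1(dz)L(dz'),$$

where $y=\min(z,z')$ and $x=\max(z,z')$. For each of the two increments, the weight in (4.3) is at most $2(1+qz)(1+qz')$, whose integral is at most $Cq$. The third and fourth terms together define $\Pi_1$. ∎

We shall fit averages of $F$ and combine them by the max–min formula of isotonic regression. Call the rational multiples of $h$ *grid points*, and define

$$\|D\|_I=\sup_{x>0}\frac{|\mathrm{Av}_{s\in I}\,D(s-x,s]|}{1+x},\qquad V_t=\sup_{x\ge1}\frac{|\zeta|_{[t-x,t+x]}}{x}.$$

**LEMMA 4.3.** *Let $J$ be a closed interval. Suppose that for every closed interval $I\subset J$ with grid endpoints, possibly equal, we have a distribution $G_I$ with $|\mathrm{Av}_I(G_I-F)|\le C(\xi+\|\zeta\|_I)$. For grid points $r\in J$ put*

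$$\hat G(r)=\sup_{a\le r}\ \inf_{a'\ge r}\ \mathrm{Av}_{[a,a']}\,G_{[a,a']}.$$

*Then $\hat G$ is nondecreasing, and $|\hat G(r)-F(r)|\le C(\xi+2V_t)$ whenever $|r-t|\le1$.*

**PROOF.** Monotonicity is immediate. Taking $a'=r$ for an upper bound and $a=r$ for a lower bound, we need only consider intervals $I=[a,a']$ with an endpoint at $r$. Let $w=a'-a$. If $x<w$, then

$$\mathrm{Av}_{s\in I}\,\zeta(s-x,s]=w^{-1}\int_0^x\zeta(a-z,a'-z]\,dz.$$

Hence for every $x$ this average is bounded by $\min(1,x/w)(1+w+x)V_t\le(1+2x)V_t$, and $\|\zeta\|_I\le2V_t$. ∎

Say that $\hat G$ is *$\eta$-accurate near $t$* if $|\hat G-F|\le\eta$ at all grid points of its domain within distance 1 of $t$. For $i\ge1$ let $t_i=\inf\{t\ge0:S(t)\le i\varepsilon\}$. By (4.1), $t_i\le Ti^{-1/p}$, so at most $\nu^p$ of these points exceed $h$. On an open interval free of them, $F$ varies by at most $\varepsilon$. Monotonicity therefore gives the following.

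**FACT 5.** Let $\hat G$ be nondecreasing on the grid points of a closed interval $J\subset[h,\infty)$. If it is $\eta$-accurate near both ends of $J$ and near each $t_i$ interior to $J$, then $|\hat G-F|\le\eta+\varepsilon$ at all grid points of $J$.

### 4.2 The fixed design

For $1\le j<\nu$, give block $j$

$$m_j=\big\lceil Ah^{-p}\varepsilon^{-2}(\nu/j)^{1/2}\big\rceil$$

windows. Since $Ah^{-p}=\varepsilon\nu^p>\varepsilon$, the total is at most $C\varepsilon^{-2}b^{-p}\nu$.

For each $I\subset[h,T]$ with grid endpoints, choose $G_I\in\mathcal F'$ to minimize $\|M_G-\hat M\|_I$ to within $\varepsilon$. Then $\|M_{G_I}-M_F\|_I\le2\|\zeta\|_I+\varepsilon$. By Lemma 4.2, the hypothesis of Lemma 4.3 holds on $[h,T]$ with $\xi=\varepsilon$.

Let $h\le t\le T$ and $x\ge1$. A sampled block meeting $[t-x,t+x]$ has $j/\nu\le\min(1,3tx/T)$. Lemma 4.1 and (4.2), with $k=8p$, give

$$\big\||\zeta|_{[t-x,t+x]}\big\|_k\le C\varepsilon(t/T)^{1/4}x^{3/4}.$$

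Dividing by $x$ and summing over $x=1,2,4,\dots$, we obtain $\|V_t\|_k\le C\varepsilon(t/T)^{1/4}$. Hence $EV_{t_i}^k\le C\varepsilon^ki^{-2}$ for $t_i>h$. This bound is summable. So with probability at least $0.99$, $V_t\le C\varepsilon$ simultaneously at $h$, at $T$ and at all $t_i>h$.

By Lemma 4.3 and Fact 5, $\hat G$ then has error at most $C\varepsilon$ at all grid points of $[h,T]$. Use $\tilde F$ on $[0,h)$, the right limits of $\hat G$ on $[h,T)$, and 1 thereafter. This proves the upper bound in (2.4).

### 4.3 The sequential design

Put $\tilde q=1-\tilde F(h)$. If $\tilde q\le2\varepsilon$, the estimate 1 suffices beyond $h$. Otherwise $\tilde q/2\le q_G\le3\tilde q/2$ for all $G\in\mathcal F'$. In particular $\tilde q\le Ch^{-p}$ and $\tilde qh\le C$.

**LEMMA 4.4.** *There is a constant $C_0\ge1$ such that, with $\eta=C_0\varepsilon$, the following holds for $1\le j<\nu$. From at most $C\tilde q\varepsilon^{-2}$ new windows one can form a nondecreasing function on the grid points of $[jh,(j+1)h]$ which, for each given $t$ in this interval, is $\eta$-accurate near $t$ with probability at least $0.99$.*

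**PROOF.** We take two samples. The first gives $\lceil\tilde q\varepsilon^{-2}\rceil$ windows to block $j$, and also to block $j-1$ if $j>1$. Denote its estimate and error by $\hat M$ and $\zeta$. Lemma 4.1, summed over dyadic $x$ as above, gives $EV_t\le C\varepsilon$.

For the second sample let $\ell=h\lceil1/(\tilde qh)\rceil$, so that $1/\tilde q\le\ell\le C/\tilde q$. Put

$$J_l=\big((j+1)h-(l+1)\ell,\ (j+1)h-l\ell\big],\qquad l\ge0 .$$

Give $\lceil\tilde q^2\varepsilon^{-2}(1+l)^{-5/4}\rceil$ windows to each block of positive index in $J_l$. Since $j\le C/\varepsilon$, the total is at most $j+C(\ell/h)\tilde q^2\varepsilon^{-2}\le C\tilde q\varepsilon^{-2}$. Denote the estimate and error by $\hat M'$ and $\zeta'$, and put

$$\|D\|'=\tilde q\,\sup_l\frac{|D|_{J_l}}{1+l}.$$

As $M_F(J_l)\le C$, Lemma 4.1 gives $E(\|\zeta'\|')^4\le C\varepsilon^4\sum_l(1+l)^{-3/2}\le C\varepsilon^4$.

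Let $\|\cdot\|_{I,h}$ be $\|\cdot\|_I$ with the supremum restricted to $x\le h$. For $I\subset[jh,(j+1)h]$ with grid endpoints, choose $G_I\in\mathcal F'$ to minimize, to within $\varepsilon$,

$$\|M_G-\hat M\|_{I,h}+\|M_G-\hat M'\|'.$$

For $s\in I$, the interval $(s-x-y,s-x]$ meets at most $2+\tilde qy$ of the $J_l$, all with $l\le1+\tilde q(x+y)$. Hence

$$|D(s-x-y,s-x]|\le C\tilde q^{-1}(1+\tilde qy)(1+\tilde qx+\tilde qy)\|D\|'.$$

Lemma 4.2 now yields $|\mathrm{Av}_I(G_I-F)|\le C(\varepsilon+\|\zeta'\|'+\|\zeta\|_I)$. Apply Lemma 4.3 with $\xi=\varepsilon+\|\zeta'\|'$, and then Markov's inequality. ∎

Call this function a *reading* of block $j$. Its cost bound does not grow with $j$. Let $Q$ be the least odd integer above $C_1\log(2\nu)$, where $C_1$ is large. A *careful reading* is the pointwise median of $Q$ independent readings. By Hoeffding's inequality and Fact 5, it is within $2\eta$ of $F$ at all its grid points, except with probability $(\nu^p+2)e^{-cQ}$.

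Call $y$ a *level* if $\tilde F(h)+\varepsilon<y\le1-\varepsilon$. The search in the next lemma follows the weighted-median method of Burnashev and Zigangirov (1974) and Karp and Kleinberg (2007). Taking a quantile of the visited indices is a device used by Gretta and Price (2023).

**LEMMA 4.5.** *For a level $y$, $Q$ readings suffice to find, except with probability $e^{-cQ}$, an index $1\le j<\nu$ with*

$$F(jh)\le y+2\eta,\qquad F((j+1)h)\ge y-2\eta. \tag{4.4}$$

**PROOF.** There is an index $1\le j^*<\nu$ with $F(j^*h)<y\le F((j^*+1)h)$. Give each index weight 1. At each of $Q$ steps, take a new reading $\hat G$ of a weighted median block $j$. If $\hat G(jh)>y+\eta$, halve the weights of the indices $\ge j$. If $\hat G((j+1)h)<y-\eta$, halve those of the indices $\le j$. Otherwise change nothing. Report the median of the $Q$ visited indices.

Call a step faulty if its reading errs by more than $\eta$ at an endpoint. Given the past, this has probability at most $0.02$. So at most $Q/10$ steps are faulty, except with probability $e^{-cQ}$. Only a faulty step can halve the weight of $j^*$, and each halving multiplies the total weight by at most $3/4$. The number $n'$ of halvings thus satisfies $2^{-Q/10}\le\nu(3/4)^{n'}$, which gives $n'\le Q/4+4\log\nu$.

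For large $C_1$, more than half of the steps are therefore neither faulty nor halving. Such steps visit indices satisfying (4.4). These indices form an interval, which consequently contains the median. ∎

Let $n=\lceil\nu^{p/(p+1)}\rceil$. By (4.1), $S(nh)\le n\varepsilon$. The design is as follows.

**Step A.** Take a careful reading of each of the blocks $1,\dots,n-1$.

**Step B.** For each level of the form $y=1-i\varepsilon$, $1\le i\le n$, find a block by Lemma 4.5 and take a careful reading of it.

**Step C.** Report any distribution function $G$ that is within $2\eta$ of $\tilde F$ on $[0,h]$ and of all the careful readings.

These steps use at most $CnQ\tilde q\varepsilon^{-2}$ windows, as (2.5) requires. For large $C_1$, all searches and careful readings succeed with probability at least $0.99$. Then $F$ qualifies in Step C. By right continuity, $|G-F|\le4\eta$ on the union $\mathcal A$ of $[0,nh]$ and the closures of the blocks found.

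Let $t\notin\mathcal A$. Every number $1-i\varepsilon$ strictly between $F(nh)+2\eta$ and 1 was used in Step B. We claim that $\mathcal A$ has a point $s<t$ with $F(s)\ge F(t)-5\eta$. If $s=nh$ does not qualify, Step B used some $y\in[F(t)-3\eta,F(t)-2\eta)$. By (4.4), its block begins before $t$. It also ends before $t$, since $t\notin\mathcal A$, and its right endpoint qualifies.

Similarly, unless $F(t)\ge1-3\eta$, a level in $(F(t)+2\eta,F(t)+3\eta]$ gives a point $s>t$ of $\mathcal A$ with $F(s)\le F(t)+5\eta$. By monotonicity, $|G(t)-F(t)|\le9\eta$. This proves the upper bound in (2.5).

### 4.4 The lower bounds

We use integer-valued lifetimes, with $f_k=F\{k\}$. Let $d=\lceil b\rceil$. We may enlarge each window to a set $\{a+1,\dots,a+d\}$, with $a\ge0$ an integer.

For finitely many nonzero weights $\alpha_j\ge0$, $j\ge1$, put

$$u_k=\exp\Big\{-\sum_j\alpha_j\min(k,j)\Big\}.$$

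These are infinitely divisible renewal sequences in the sense of Kendall (1967), and Fact 4 applies to them. Suppose that $\sum\alpha_jj^p\le\sigma$. Then $u_k\ge e^{-\sigma}$, and $g_k=u_{k-1}-u_k$ satisfies

$$e^{-\sigma}\sum_{j\ge k}\alpha_j\le g_k\le\sum_{j\ge k}\alpha_j,\qquad \sum_{k\ge0}S(k)z^k=\Big(1-\sum_{k\ge1}g_kz^k\Big)^{-1}.$$

In particular $S(k)\ge g_k$. The weights $(k+1)^{p-1}$ are submultiplicative, and $\sum(k+1)^{p-1}g_k\le2^{p-1}\sigma$. Therefore

$$\int x^p\,dF\le1+p\sum_{k\ge1}(k+1)^{p-1}S(k)\le1+p\sum_{l\ge1}(2^{p-1}\sigma)^l .$$

Fix $\sigma=\sigma(p,A)>0$ so small that this is at most $A$. Then $F\in\mathcal F$. Put $\gamma=3e^\sigma\varepsilon$.

*The term $1/(b\varepsilon^2)$.* Use only $\alpha_1$, equal to $\sigma/2$ or $\sigma/2+\gamma$. The failure indicators are then iid Bernoulli variables, and the two values of $F(1)$ differ by at least $3\varepsilon$. Each window has divergence at most $Cd\varepsilon^2$. By the chain rule and Pinsker's inequality, any design needs $K\ge c/(b\varepsilon^2)$. This proves both lower bounds when $\nu$ is bounded, so we assume that $\nu$ exceeds a large constant.

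*Perturbations visible on one day only.* Choose integer sites $s_1<\dots<s_n$, at least $d$ apart, with $s_1\ge C_2d$ for a large integer $C_2$, and with

$$2\gamma\sum_i(s_i+1)^p\le\sigma/2. \tag{4.5}$$

Start from $\alpha_d=\sigma d^{-p}/2$, and let $\theta\in\{0,1\}^n$. If $\theta_i=0$, add $2\gamma$ to $\alpha_{s_i}$. If $\theta_i=1$, add $\gamma$ to each of $\alpha_{s_i-1}$ and $\alpha_{s_i+1}$. Changing $\theta_i$ from 0 to 1 multiplies $u_{s_i}$ by $e^\gamma$ and changes no other $u_k$.

At the first site where $\theta$ and $\theta'$ differ, the renewal equation shows that $F_\theta$ and $F_{\theta'}$ differ by the same amount as their renewal sequences. This is at least $3\varepsilon$. An estimate with error at most $\varepsilon$ therefore identifies $\theta$.

The probability that the first failure in a window occurs at $a+l$ is

$$\pi_l=u_{a+l}-\sum_{1\le k<l}u_{a+k}f_{l-k},\qquad1\le l\le d .$$

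Let $\pi_0=1-\sum_{l\ge1}\pi_l$. After the first failure, the window evolves according to $f_1,\dots,f_d$, which do not depend on $\theta$. Thus the law of a window depends only on the bit $\theta_i$ of the site it contains, if there is one. Changing that bit moves the vector $\pi$ by at most $4\gamma$ in $\ell^1$.

For a window containing a site, $a\ge(C_2-1)d$. Decomposing by the last renewal up to time $a$ gives

$$\pi_0\ge e^{-\sigma}S(d),\qquad \pi_l=\sum_{k=0}^au_kf_{a+l-k}\ge e^{-\sigma}\{S(d)-Aa^{-p}\}.$$

Since $S(d)\ge g_d\ge e^{-\sigma}\sigma d^{-p}/2$, all these probabilities are at least $cd^{-p}$ when $C_2$ is large. The chi-square bound shows that the divergence between the two laws of the window, in either direction, is at most

$$\chi=C\varepsilon^2b^p .$$

*Fixed designs.* Take $n=1$ and $N=\lfloor c\varepsilon^{-1/p}\rfloor$. Some $s_1\in[N,2N]$ lies in an expected number of at most $Kd/N$ windows. This site satisfies (4.5) for small $c$, and $s_1\ge C_2d$ because $\nu$ is large. To identify $\theta_1$ we need $\chi Kd/N\ge c$, that is, $K\ge c\varepsilon^{-2}b^{-p}\nu$. This proves (2.4).

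*Sequential designs.* Take $s_i=C_2di$ and $n=\lfloor c\nu^{p/(p+1)}\rfloor$, so that (4.5) holds. Give $\theta$ the uniform prior. The likelihood of the whole record factors over the bits, even for a sequential design. Hence the bits are independent a posteriori. Let $\Lambda_i$ be their posterior log odds.

The sum $\sum_i(2\theta_i-1)\Lambda_i$ has one increment per window, with conditional mean at most $\chi$. Also $E(2\theta_i-1\mid\text{data})=\tanh(\Lambda_i/2)$, and $x\tanh(x/2)\ge|x|-1$. So $\bar\Lambda=n^{-1}\sum|\Lambda_i|$ satisfies

$$E\bar\Lambda\le1+\chi K/n. \tag{4.6}$$

By Jensen's inequality, the largest posterior probability of any value of $\theta$ is

$$\prod_i(1+e^{-|\Lambda_i|})^{-1}\le(1+e^{-\bar\Lambda})^{-n},$$

which is at most $\frac12$ when $\bar\Lambda\le\log n$. If $2(1+\chi K/n)\le\log n$, Markov's inequality shows that every procedure errs with probability at least $\frac14$. Hence $K\ge cn(\log n)/\chi$, which proves (2.5). ∎

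## 5. Some practical considerations

### 5.1 Estimating the mean as well

Vardi's proposal of distant windows for the mean can be combined with either design.

**PROPOSITION 5.1.** *Let $p>1$, $b\ge1$ and $\varepsilon\le\varepsilon_0$. A fixed randomized design with at most $C\{1+\varepsilon^{-2}b^{-\min(1,p-1)}\}$ windows estimates $\mu$ to within $\varepsilon$, with probability at least $0.95$, for all $F\in\mathcal F$.*

**PROOF.** Let $X$ have law $F$ and put $\pi=\mu^{-1}\int_h^\infty S(y)\,dy$. Then

$$\mu=\frac{E(X\wedge h)}{1-\pi},\qquad1-\pi\ge c,\qquad\pi\le Ch^{1-p}.$$

It suffices to estimate $E(X\wedge h)$ and $\pi$ to within $c\varepsilon$. Since $E(X\wedge h)^2\le Ch^{\max(2-p,0)}$, Chebyshev's inequality and the sampling scheme at the start of Section 4.1 take care of the first.

For the second, draw $a$ uniformly from $(0,a^*)$. The probability that $(a,a+h]$ is empty is

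$$\frac1{a^*}\int_0^{a^*}S(y+h)\,U(a^*-y)\,dy.$$

Wald's identity gives $t/\mu\le U(t)\le(t+x)/E(X\wedge x)$ for all $x>0$. As $p>1$, it follows that $U(t)/t\to1/\mu$ uniformly on $\mathcal F$. Since $S(y)\le Ay^{-p}$, the displayed probability tends to $\pi$ uniformly as $a^*\to\infty$. Choose $a^*$ so that the bias is at most a small multiple of $\min(\varepsilon,h^{1-p})$. The relative frequency in $\lceil C\varepsilon^{-2}h^{1-p}\rceil$ such windows then has the required accuracy. ∎

The procedures of Section 4 fail with probability at most $0.02$. Thus (2.4) and (2.5) remain valid when $\mu$ must also be estimated to within $\varepsilon$, provided that $p\ge2$, or that $p>1$ and $b$ stays bounded.

### 5.2 The logarithm in (2.3)

The logarithm cannot be removed by any estimator. Take $b=1$ and $T=m$, with $m$ windows on each day. Use the last construction of Section 4.4 with $p=1$, $A=2$ and $\varepsilon=c(m^{-1}\log m)^{1/2}$, so that $n$ has order $\varepsilon^{-1/2}$. Only $nm$ windows contain a site, so (4.6) becomes $E\bar\Lambda\le1+\chi m$. For small $c$ and large $m$ this is at most $\frac12\log n$. Hence, for some $F$, the uniform error on $[0,T]$ exceeds $\varepsilon$ with probability at least $\frac14$.

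### 5.3 Scope

The starting time of each process must be known. Our results determine orders of magnitude, and we have not optimized the constants. The minimization in Section 2.2 is convex, because $R_G$ and $\kappa_G$ are affine in $G$. The procedures of Section 4 use the values of $p$ and $A$, and we make no claim about their computational cost.

## 6. A few applications

(i) Suppose that a fleet has known commissioning dates, unrelated to its failures, but that replacement records were kept only during one calendar period. On the age scale these records are staggered windows. Theorem 1 applies up to any age $T$ such that all earlier ages are represented, even if $T$ is many times the length of the period.

(ii) Suppose that $K$ components start together, and that replacements up to time $T$ are logged without noting which component was replaced. Step A of Section 2.2 needs only the pooled times. So (2.2) holds with $m=K$, which gives a distribution-free, finite-sample bound for the superposition problem.

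(iii) Suppose that a discrete-time Markov chain starts in a recurrent state and that inspection destroys it. At each time $1,\dots,T$, inspect $m$ fresh copies and note whether they are in that state. The distribution function of the first return time is then estimable at each $t\le T$ with mean squared error at most $C/m$, whatever the size of the state space.

## APPENDIX: PROOF OF LEMMA 3.1

On $(0,T]$ put $w_i(s)=I[s\in W_i]/m(s)$, so that $w_i\le1/m$ and $\sum w_i=1$. Let

$$y_i(\varphi)=\int w_i\varphi\,dN_i,\qquad Y_i=y_i(\psi).$$

Taking $s=0$ in the hypothesis shows that $v\le B$. Expand $Y_i^n$, order the failure times, and use the renewal property at each of them, as in Kac's moment formula. Each factor after the first has conditional mean at most $B/m$. Summing over $i$,

$$\sum_iEY_i^n\le n!\,(B/m)^{n-1}v,\qquad n\ge1. \tag{A.1}$$

For $\varphi\le\varphi'$ in $\Phi\cup\{0\}$,

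$$\sum_i\{y_i(\varphi')-y_i(\varphi)\}^2\le\sum_iY_iy_i(\varphi')-\sum_iY_iy_i(\varphi).$$

Each sum on the right lies in $[0,|Y|^2]$, where $|Y|^2=\sum Y_i^2$. Hence the vectors $y(\varphi)$ can be covered by $1+x^{-2}$ Euclidean balls of radius $x|Y|$. Symmetrization and Dudley's entropy bound, as in Pollard (1990), give

$$EZ\le CE|Y|\le C(Bv/m)^{1/2}.$$

Since $v\le B$ and $k\ge2$, it follows that $(EZ)^k\le(v/B)(CB/\sqrt m)^k$.

Following Yurinskii (1974), reveal the processes one at a time. Replacing $y_i$ by zero changes $Z$ by at most $Y_i$. So the $i$th martingale difference of $Z$ is bounded in absolute value by $Y_i+EY_i$, and its conditional $n$th absolute moment is at most $2^nEY_i^n$. By (A.1), for $|\beta|\le m/(4B)$,

$$Ee^{\beta(Z-EZ)}\le\exp\Big\{\sum_{n\ge2}(2|\beta|)^n(B/m)^{n-1}v\Big\}\le\exp(8\beta^2Bv/m).$$

The choice $\beta=\sqrt{km}/(8B)$ is allowed because $k\le4m$. For even $k$ it gives

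$$\frac{\beta^k}{k!}E(Z-EZ)^k\le E\cosh\{\beta(Z-EZ)\}-1\le e^{kv/(8B)}-1\le\frac vB\,e^{k/8}.$$

Finally $k!/\beta^k\le(8B\sqrt{k/m})^k$. Together with the bound on $(EZ)^k$, this proves the lemma. ∎
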